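# The Trade-Off between Link Measurements and Network Cost in Deploying Wireless Relays along a Line under Independent Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relays can be placed along a line as an agent walks, with one link measurement per step, or after a survey of every possible link. Earlier work found the best policy within a few fixed measurement procedures. It left open how far these policies are from what any procedure can achieve.

We study this question for links of bounded length whose costs are independent, bounded, and stochastically increasing in length. We bound the optimal cost per step from both sides by a deterministic formula, first over all adaptive schemes that make $m$ measurements per step, and then for fully planned deployment. The two sides differ by a factor $1+O(\varepsilon)$ in cost and, for fixed $\varepsilon$, by a polylogarithmic factor in the link probabilities. The upper bound for budget $m$ requires $m$ to lie below the range of the cheapest links by a polylogarithmic factor.

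We then let the nominal radio range $L$, in steps, tend to infinity, with a link cost that grows at least like a power $p>1$ of distance. Under log-normal shadowing, pure as-you-go deployment is asymptotically optimal among all schemes with budget $m$ if and only if $\ln m=o(\sqrt{\ln L})$. Planning beats it by a factor $\exp(\Theta(\sqrt{\ln L}))$, which we determine up to $1+o(1)$. Under Gamma shadowing, with relay and transmit power costs and path-loss exponent at least 2, pure as-you-go deployment is asymptotically as good as a complete survey.

## 1 Introduction

A sensor at the far end of a forest trail or a road has to be connected to a sink by a chain of wireless relays. Because of shadowing, two links of equal length can differ greatly in quality, and one must measure them to find out which is better. Measurements take time and, for an aerial agent, fuel.

In *pure as-you-go* deployment, the agent only moves forward, measures the link to the last relay, and decides at once whether to place another. Chattopadhyay, Ghosh and Kumar [1] show how to learn the best such policy during deployment. In *planned* deployment, all links are measured and the cheapest path is installed. Between these lie many other procedures. The agent can explore and walk back, keep several tentative relay sites, bypass relays already placed, or work in a team.

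Choosing among these procedures requires knowing how much a given amount of measurement can save when it is used in the best possible way. This paper gives general bounds on that saving, and evaluates it exactly for long-range radios under the usual shadowing models.

### 1.1 Related Work

Sequential relay placement without shadowing was treated as a Markov decision process by Sinha et al. [4]. Chattopadhyay, Coupechoux and Kumar introduced measurement-based placement and relay skipping in [3]. In [2] they derived optimal pure as-you-go and explore-forward policies, and found numerically that explore-forward is cheaper but takes more measurements. A numerical comparison with offline placement, in a different channel model, appears in [5]. In each of [1]–[3], the measurement procedure is fixed before the optimization starts. Bohacek [6] studied the gain from choosing the best route in a multihop network with random channels.

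Planned deployment is a directed, long-range first-passage percolation problem. For related undirected models, Chatterjee and Dey [8] and Dey and Kim [9] prove laws of large numbers and fluctuation theorems. Our concern is the size of the cost per step for arbitrary length-dependent laws, and the part of the saving that can be found with few measurements. Joining rare long links by shorter ones is a central idea in Biskup's work [7], and it reappears in our planned networks.

Searching for good paths with few queries has been studied on trees by Pemantle [10] and by Addario-Berry and Maillard [11], and in sparse random graphs by Ferber et al. [13]. Beam search is a standard method; Legrand and Maillard [12] analyze it in a branching model. Counting the copies of a pattern that adaptive queries can discover is familiar from [14]. Our upper bound for planned deployment uses the theorem of Frankston, Kahn, Narayanan and Park [15].

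### 1.2 Contributions of This Paper, in Relation to [1]–[3]

**(i) A lower bound for every measurement procedure.** Theorem 1 bounds the cost of every adaptive scheme with a given budget, for independent, bounded link costs that are stochastically increasing in length. For budgets up to nearly the range of the cheapest links, a beam search of varying width attains the same formula, up to a polylogarithmic change in the link probabilities.

**(ii) A formula for planned deployment.** Theorem 2 gives two-sided bounds of the same kind for a complete survey.

**(iii) The exact trade-off for log-normal shadowing.** In the long-range regime of Section 5, Theorem 3 gives the optimal cost up to a factor $1+o(1)$, for every budget $m\le L$ and for planning. Moderate exploration, backtracking and relay skipping gain nothing to first order. Planning gains an unbounded factor.

**(iv) A criterion for when planning is of no use.** For Weibull-type shadowing tails and power-law costs, Theorem 4 determines exactly when pure as-you-go deployment asymptotically matches planning.

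### 1.3 Organization

Section 2 sets up the model. Sections 3 and 4 treat budgeted and planned deployment, and Section 5 treats long-range radios. Section 6 concludes. The appendices contain the proofs.

## 2 System Model

### 2.1 Wireless Channel Model and Link Cost

The potential relay sites are $0,1,2,\dots$, with the sink at $0$. A link $e=(i,j)$ has length $|e|=j-i\in\{1,\dots,B\}$ and a random cost $C_e$.

**Assumption 1.** The link costs are independent and lie in $[1,M]$. The distribution function $F_r(c)=\mathbb P(C_e\le c)$ depends only on $r=|e|$, and is nonincreasing in $r$ for each $c$.

This includes the model of [1]. There, a link of length $r$ with shadowing $W$ and transmit power $\gamma$ has mean received power proportional to $\gamma r^{-\eta}W$. Shadowing is i.i.d. across links, and the link cost is
$$\min_{\gamma}\big(\gamma+\xi_{out}Q_{out}(r,\gamma,W)\big)+\xi_{relay},\tag{1}$$
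where $Q_{out}$ is the outage probability. Dividing by $P_1+\xi_{relay}$, where $P_1$ is the lowest power level, gives Assumption 1. As in [1], traffic is light, so the cost of a network is the sum of its link costs.

### 2.2 Deployment Process

A *scheme* for a line of $N$ steps knows $N$ and all the $F_r$. It measures links one at a time, and learns the cost of each measured link. It may choose any link next, using past results and its own randomization. It finally outputs a path
$$0=v_0<v_1<\dots<v_H,\qquad v_{H-1}<N\le v_H,$$
which may contain unmeasured links. Only the links on this path are charged. The scheme has *budget* $m$ if it makes at most $mN+B$ measurements in expectation.

The model allows backtracking, relay skipping, several agents, and the extra measurements used for learning in [1]. A *pure as-you-go* scheme visits the sites in order, measures at most the link to the last relay, and decides immediately whether to place a relay. It must place one within $B$ steps of the last. Such a scheme has budget 1.

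### 2.3 Network Cost Minimization Objective

For $1\le m\le B$, let
$$\lambda(m)=\liminf_{N\to\infty}\frac1N\inf\mathbb E[\text{cost of the output path}],$$
where the infimum is over schemes with budget $m$. Restricting it to pure as-you-go schemes defines $\lambda_{ayg}$. Budget $B$ suffices to measure every relevant link, so the planned optimum is $\lambda_{plan}=\lambda(B)$. Thus $\lambda_{plan}\le\lambda(m)\le\lambda_{ayg}$.

For $0<\varepsilon\le1/10$, put
$$Z=\lceil BM/\varepsilon\rceil,\qquad S=K\varepsilon^{-4}(\ln Z)^6,$$
where $K$ is a sufficiently large absolute constant.

## 3 BeamDeploy: Deployment with a Measurement Budget

A *hop* is a pair $(r,c)$ with $r\in\{1,\dots,B\}$ and $c\in[1,M]$. Its *supply* is $V=rF_r(c)$. This is roughly the number of links out of one site that have length about $r$ and cost at most $c$.

**Definition 1.** An *$(m,\theta)$-schedule* consists of hops $(r_i,c_i)$, $1\le i\le H$, and real *widths* $n_0,\dots,n_H\in[1,m]$, such that
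$$n_i\le\theta\,n_{i-1}V_i\qquad(1\le i\le H).\tag{2}$$
Define
$$\Lambda(m,\theta)=\inf\frac{1+\sum_i c_i}{\sum_i r_i}$$
over all such schedules, with $\inf\emptyset=\infty$.

The width $n_i$ is the number of candidate sites kept for relay $i$. Algorithm 1 carries out a schedule.

> **Algorithm 1: BeamDeploy**
>
> **Input:** $\varepsilon$ and a schedule with $H$ hops and $n_0=1$.
>
> In round $t=0,1,\dots$, let $A_0$ consist of the last placed node. For $i=1,\dots,H$:
>
> 1. Allow the lengths in $[(1-\varepsilon)r_i,r_i]$ that are congruent to $i+tH$ modulo $2H$.
> 2. Start with $A_i=\emptyset$. Go through the links of allowed length out of $A_{i-1}$, passing over those whose far end is already in $A_i$. Measure each remaining link, and add its far end to $A_i$ if its cost is at most $c_i$.
> 3. Stop when $|A_i|=\lfloor n_i\rfloor$. If the links run out first, the round fails and ends.
>
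> If the round succeeds, trace back from any site of $A_H$ and place relays on that path. If it fails, place relays at spacings $r_1,\dots,r_H$.

**Theorem 1.** Under Assumption 1, the following hold for $1\le m\le B$.

(a) $\lambda(m)\ge(1-3\varepsilon)\Lambda(m,S)$.

(b) If $mS\le\max_r rF_r(1+\varepsilon)$, then $\lambda(m)\le(1+5\varepsilon)\Lambda(m,1/S)$. This bound is obtained with Algorithm 1.

(c) $\lambda_{ayg}\le(1+3\varepsilon)\Lambda(1,1/S)$.

*Proof.* See Appendix A. ∎

**Discussion of Theorem 1:**

(i) *What a budget buys.* The quantity $\ln n_i$ behaves like the content of a token bucket of depth $\ln m$. A plentiful hop fills the bucket, and a scarce hop drains it. Pure as-you-go deployment corresponds to depth zero.

(ii) *Scope of the lower bound.* Part (a) also covers schemes that probe far ahead of the deployed network and connect their finds afterwards.

(iii) *The condition in (b).* It says that one link of nearly minimal cost can refill the bucket.

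## 4 Planned Deployment

With unlimited measurements, space becomes a constraint: a short stretch of the line contains only a few candidate sites. The next definition accounts for this.

Given a sequence of hops and a set $I$ of indices, let $g_i(I)$, for $i\in I$, be the total length of the hops strictly between hop $i$ and the previous member of $I$. For the first member, count all hops before it.

**Definition 2.** A *$\theta$-plan* is a sequence of $H$ hops, $1\le H\le Z$, such that
$$\sum_{\emptyset\ne I\subseteq\{1,\dots,H\}}\ \prod_{i\in I}\frac1{\theta V_i\,(1+g_i(I))}\le1.\tag{3}$$
Let $\Lambda_{plan}(\theta)=\inf\sum_i c_i/\sum_i r_i$ over all $\theta$-plans.

The product $\prod_{i\in I}V_i(1+g_i(I))$ estimates the number of ways to find the hops of $I$ near their intended positions. Condition (3) therefore says that no part of the plan is scarce.

**Theorem 2.** Under Assumption 1,
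$$(1-3\varepsilon)\Lambda_{plan}(S)\le\lambda_{plan}\le(1+4\varepsilon)\Lambda_{plan}(1/S).$$

*Proof.* See Appendix B. The upper bound perturbs the plan at random on every dyadic scale, and then applies [15]. ∎

## 5 The Exact Trade-Off for Long-Range Radios

### 5.1 Notation and Assumptions

Received power depends on $r$ and $W$ only through $r/Y$, where $Y=W^{1/\eta}>0$. We therefore write the link cost as a function of $r/(LY)$, where $L$ is the nominal range in steps. We let $L\to\infty$ with the law of $W$ fixed, and put $\ell=\ln L$.

**Assumption 2.** The link costs are $C_e=\min\{\varphi(|e|/(LY_e)),M\}$, with i.i.d. $Y_e$ and $B=M=\lceil L\exp(\ell^{2/3})\rceil$. The function $\varphi:[0,\infty)\to[1,\infty]$ is fixed, nondecreasing and left-continuous, with $\varphi(0)=\varphi(0+)=1$. For some $p>1$, $\inf_{x>0}\varphi(x)/x^p>0$.

The cap $B$ is much longer than every hop used below. Assumption 2 covers the following costs:

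- the cost (1), when only links and powers meeting an outage target are usable;
- $\varphi(x)=1+x^\eta$, which is the relay cost plus the power needed to meet an outage target;
- the relay count, for which $\varphi=1$ on $[0,1]$ and $\varphi=\infty$ elsewhere.

For $j\ge0$ and $0\le t\le1$, define
$$\kappa(j,t)=\min_{x_1,x_2\ge0}\frac{j+\varphi(x_1)+\varphi(x_2)}{x_1+tx_2},\qquad\kappa_0=\kappa(0,1)=\min_{x>0}\frac{\varphi(x)}x.\tag{4}$$

We consider two families of shadowing laws, each with a range function $\tilde R$.

- *Log-normal:* $\ln Y\sim\mathcal N(0,s^2)$. A shadowing deviation of $\sigma>0$ dB gives $s=\sigma\ln10/(10\eta)$. Put
$$\tilde R(u)=L\exp\big(s\sqrt{2(\ell+u)^+}+s^2\big).$$
- *Weibull-type:* $-\ln\mathbb P(W\ge w)\sim a_0w^\nu$ as $w\to\infty$, with $a_0,\nu>0$. Gamma shadowing has $\nu=1$. Put
$$\tilde R(u)=L\big((\ell+u)^+/a_0\big)^{1/(\eta\nu)}.$$

Finally, let
$$\lambda_2(D)=\frac{\kappa\big(0,\tilde R(-D)/\tilde R(D)\big)}{\tilde R(D)}=\min_{x_1,x_2\ge0}\frac{\varphi(x_1)+\varphi(x_2)}{x_1\tilde R(D)+x_2\tilde R(-D)}.$$

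### 5.2 Log-Normal Shadowing

**Theorem 3.** Under Assumption 2 and log-normal shadowing, as $L\to\infty$:

(a) $\lambda_{ayg}\sim\kappa_0L^{-1}\exp(-s\sqrt{2\ell}-s^2)$.

(b) $\lambda(m)\sim\lambda_2(\ln m)$, uniformly in $1\le m\le L$.

(c) For budgets $m=m(L)\in[1,B]$, we have $\lambda(m)\sim\lambda_{ayg}$ if and only if $\ln m=o(\sqrt\ell)$.

(d) $\lambda_{plan}\sim\kappa_*L^{-1}\exp(-2s\sqrt\ell-2s^2)$, where
$$\kappa_*=\min\big\{\kappa(2,e^{-2s^2}),\ \kappa(4,e^{-(2-\sqrt2)s^2})\big\}.$$

*Proof.* See Appendix C for (a)–(c) and Appendix D for (d). ∎

**Discussion of Theorem 3:**

(i) *Exploration and relay skipping.* Suppose a scheme places $O(1/\tilde R(0))$ relays per step on average, and measures only links at those relays of length at most $\tilde R(0)e^{o(\sqrt\ell)}$. It has budget $e^{o(\sqrt\ell)}$. By (c), it cannot improve on pure as-you-go deployment to first order.

(ii) *The value of planning.* By (a) and (d),
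$$\frac{\lambda_{ayg}}{\lambda_{plan}}\sim\frac{\kappa_0}{\kappa_*}\exp\big((2-\sqrt2)s\sqrt{\ln L}+s^2\big).$$
Measure the gain from shadowing by $-\ln(L\lambda)$. Then as-you-go deployment obtains a fraction $1/\sqrt2$ of the planner's gain in the limit. Budget $L^\mu$, for $0\le\mu\le1$, obtains the fraction $\sqrt{(1+\mu)/2}$. Budget $L$ is already within a constant factor of the planned cost.

(iii) *Uneven spacing.* The networks attaining (b) alternate two kinds of link. A plentiful link creates many candidate sites, and a scarce long link leaves from one of them. The networks attaining (d) repeat a pattern of four or six hops.

### 5.3 Weibull-Type Shadowing

**Theorem 4.** Under Assumption 2, let the shadowing be Weibull-type and let $\varphi(x)=1+x^p$. Put $p'=p/(p-1)$ and $\zeta=p'/(\eta\nu)$. As $L\to\infty$, we have $\lambda_{ayg}\sim\kappa_0/\tilde R(0)$ and $\lambda_{plan}\sim\lambda(L)$. For $0\le\mu\le1$,
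$$\frac{\lambda_{ayg}}{\lambda(L^\mu)}\longrightarrow\left(\max\Big\{1,\frac{(1+\mu)^\zeta+(1-\mu)^\zeta}2\Big\}\right)^{1/p'}.$$
In particular, $\lambda_{ayg}\sim\lambda_{plan}$ if and only if $\zeta\le1$.

*Proof.* See Appendix C. ∎

*Remark:* For Gamma shadowing and $p=\eta$, the criterion is $\eta\ge2$. The Gamma law is often used as a convenient substitute for the log-normal law. In this regime, the two give opposite answers on whether a survey pays.

## 6 Conclusion

For independent link costs, we have bounded what any adaptive measurement procedure can achieve on a line. For long-range radios, we have found when pure as-you-go deployment is asymptotically optimal and how much it loses otherwise.

Three questions remain. (i) For general link laws, our bounds are not matched for budgets between the limit in Theorem 1(b) and a complete survey. (ii) The factor $S$ is large, and the limits in Section 5 are approached slowly. The results give no useful numerical estimate at the value $B=5$ used in [1], [2], and do not conflict with the advantage of explore-forward observed there. (iii) The proofs use independence across links, and do not cover correlated shadowing.

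## Appendix A: Deployment with a Measurement Budget

In Appendices A and B, write $C_e=F_{|e|}^{-1}(U_e)$, with independent uniform variables $U_e$ on $(0,1)$. Then $C_e\le c$ exactly when $U_e\le F_{|e|}(c)$. In particular, the hop $(|e|,C_e)$ has supply at least $|e|U_e$.

Let $\alpha=1/\ln Z<1/2$ and $\beta=1-\alpha$. We use
$$Z^\alpha<3,\qquad\sum_{r=1}^Zr^{-\beta}\le\frac3\alpha,\qquad\mathbb E\,U_e^{-\beta}=\frac1\alpha.\tag{5}$$

### Proof of Theorem 1(a)

Fix a scheme with budget $m$, and let $N\ge B$. After it chooses its path, let it measure the remaining links of that path. The expected number of measurements is then at most $mN+B+N\le3mN$.

Put $k=\lceil\ln Z\rceil$ and $\theta=S/3$. A *run* is a sequence of at most $k$ links joined end to end. Call a run *lucky* if all its links are measured, their lengths are within a factor $k/\varepsilon$ of one another, and
$$\prod_{e\text{ in the run}}\theta|e|U_e<1/m.$$

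**Lemma 1.** The expected total length of all lucky runs is at most $\varepsilon N$.

*Proof.* Charge each lucky run to its first-measured link. Condition on the history just before a measurement, including the choice of the link to be measured. Let that link have length $r$. Every run charged to it consists of links not yet measured. Their variables $U_e$ are conditionally independent and uniform.

Consider runs of $j$ links that have this link in a given position. Each has length at most $jkr/\varepsilon$. The indicator that it is lucky is at most $(m\prod\theta|e|U_e)^{-\beta}$. The run is determined by the lengths of its other $j-1$ links. Summing over these with (5), the expected length charged is at most
$$\frac{jkr}{\varepsilon}\,m^{-\beta}\theta^{-\beta j}\,\frac{r^{-\beta}}\alpha\Big(\frac3{\alpha^2}\Big)^{j-1}\le\frac{3jk}{\varepsilon m}\,y^j,\qquad y=\frac3{\alpha^2\sqrt\theta}.$$
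Here we used $r^\alpha\le3$ and $m^\alpha\le3$. For large $K$, we have $\sum_jj^2y^j\le2y$. Summing over positions and over $j$ gives at most $6ky/(\varepsilon m)$ per measurement. The total is at most $18kyN/\varepsilon$, which is at most $\varepsilon N$ by the choice of $S$. ∎

Mark a link of the output path if it belongs to a lucky run. Also mark it if some path link fewer than $k$ positions away is more than $k/\varepsilon$ times as long.

A link of length $r$ causes fewer than $2k$ marks of the second kind, each on a link shorter than $\varepsilon r/k$. These marks therefore cover at most a fraction $2\varepsilon$ of the path. By Lemma 1, the expected unmarked length is at least $(1-3\varepsilon)N$.

Take a maximal stretch of unmarked links, and regard them as hops $(|e|,C_e)$. Any $j\le k$ consecutive hops of the stretch satisfy $\prod SV_i\ge3^j/m$. Since $3^k\ge m$, splitting into groups of $k$ shows that *any* consecutive hops of the stretch satisfy $\prod SV_i\ge1/m$. Hence the widths
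$$n_0=m,\qquad n_i=\min\{m,\,Sn_{i-1}V_i\}$$
never fall below 1. The stretch is thus an $(m,S)$-schedule, so its cost plus 1 is at least $\Lambda(m,S)$ times its length.

Every stretch but the first is preceded by a marked link, which costs at least 1. Therefore
$$1+\mathbb E[\text{cost}]\ge(1-3\varepsilon)N\Lambda(m,S).$$
Divide by $N$ and let $N\to\infty$. ∎

### Proof of Theorem 1(b)

Choose $r_0$ with $r_0F_{r_0}(1+\varepsilon)\ge mS$, and call $(r_0,\min\{1+\varepsilon,M\})$ the *refill hop*. It satisfies (2), with $\theta=1/S$, for any two widths in $[1,m]$.

Take an $(m,1/S)$-schedule with $H$ hops and ratio $\rho=(1+\sum c_i)/\sum r_i$. Cut it into at most $1+\varepsilon H$ pieces, each of at most $\lceil1/\varepsilon\rceil$ hops. Since $H\le\sum c_i$, some piece has ratio at most $(1+\varepsilon)\rho$.

Put a refill hop before that piece, starting from width 1. Replace each of its hops with $r_i<mS$ by a refill hop, which is longer. Renaming, we have an $(m,1/S)$-schedule with
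$$n_0=1,\qquad H\le2/\varepsilon,\qquad r_i\ge mS,\qquad\sum c_i\le(1+\varepsilon)^2\rho P,$$
where $P=\sum r_i$. Run Algorithm 1 on it.

Every round advances by between $(1-\varepsilon)P$ and $P$. It measures only links lying within distance $P$ of its start. Rounds two or more apart therefore measure different links. Different stages of the same or adjacent rounds use different residues. Thus no link is measured twice.

The number $w_i$ of allowed lengths at stage $i$ is within 1 of $\varepsilon r_i/(2H)$. Hence
$$\max\{2m,\varepsilon^2r_i/8\}\le w_i\le\varepsilon r_i.$$
If stage $i$ is reached and fails, fewer than $m$ sites were accepted. At least $w_i/2$ links were then measured from each site of $A_{i-1}$. By Assumption 1, each measurement is accepted with conditional probability at least $F_{r_i}(c_i)$. So the failure probability is at most $\mathbb P(X<n_i)$, for a binomial variable $X$ with
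$$\mathbb EX\ge\tfrac12\lfloor n_{i-1}\rfloor w_iF_{r_i}(c_i)\ge\varepsilon^2Sn_i/32\ge2n_i.$$
By the Chernoff bound, this is at most $\exp(-\varepsilon^2S/256)\le\varepsilon/(HM)$.

A round thus fails with probability at most $\varepsilon/M$, and then costs at most $HM\le M\sum c_i$. Its expected cost is at most $(1+\varepsilon)\sum c_i$, and it uses at most $\varepsilon mP$ measurements.

At most $1+N/((1-\varepsilon)P)$ rounds are needed, so the budget is met for large $N$. We obtain
$$\lambda(m)\le\frac{(1+\varepsilon)^3}{1-\varepsilon}\rho\le(1+5\varepsilon)\rho.\qquad∎$$

### Proof of Theorem 1(c)

Every hop of a $(1,1/S)$-schedule has supply at least $S$. Choose the hop $(r,c)$ with the least $c/r$. After each relay, place the next one at the first distance in $[(1-\varepsilon)r,r]$ where the link costs at most $c$. If there is none, place it at distance $r$.

This is a stationary pure as-you-go threshold policy. The forced placement has probability at most $e^{-\varepsilon S}\le\varepsilon/M$. The cost per step is therefore at most $(1+\varepsilon)c/((1-\varepsilon)r)\le(1+3\varepsilon)c/r$. ∎

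## Appendix B: Planned Deployment

### Proof of the lower bound in Theorem 2

Take $\lfloor N/Z\rfloor$ consecutive blocks $[x,x+Z]$ in $[0,N]$. A *chain* in a block is a nonempty sequence of non-overlapping links $e_1,\dots,e_j$ inside it, listed from left to right. Let $g_a\ge0$ be the gap before $e_a$, with $g_1$ measured from $x$. Give the chain the weight
$$w=\prod_{a=1}^j\frac1{S|e_a|U_{e_a}(1+g_a)}.$$
Summing over all gaps and lengths with (5) gives
$$\mathbb E\sum_{\text{chains}}w^\beta\le\sum_{j\ge1}\big(9S^{-1/2}\alpha^{-3}\big)^j\le\varepsilon/4.$$
With probability at least $1-\varepsilon$, we have $\sum w^\beta\le1/4$. All weights are then below 1, so $\sum w\le1/4$. Call such a block *ordinary*.

Take any output path and an ordinary block. Let $v$ be the first path vertex greater than $x$. Form a sequence of hops whose first member is $(v-x,M)$, so that $V_1=r_1$. Follow it with the hops $(|e|,C_e)$ of the path links inside $[v,x+Z]$.

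We check (3) with $\theta=S$.

- The sets $I$ that omit hop 1 contribute at most $\sum w\le1/4$.
- Adding hop 1 to such a set multiplies its term by $(1+r_1+g)/(Sr_1(1+g))\le1$, for some $g\ge0$.
- The set $\{1\}$ contributes at most $1/S\le1/4$.

The sequence is therefore an $S$-plan. Its length exceeds $Z-B$. With $\Lambda=\Lambda_{plan}(S)$, the path links inside the block cost at least
$$\Lambda(Z-B)-M\ge(1-2\varepsilon)\Lambda Z,$$
because $B\le\varepsilon Z$, $M\le\varepsilon Z/B$ and $\Lambda\ge1/B$. Sum over ordinary blocks, take expectations, and let $N\to\infty$. ∎

### Proof of the upper bound in Theorem 2

We use the following spread-measure form of [15, Theorem 1.1].

**Spread theorem [15].** There is an absolute constant $K_0$ with the following property. Let $\mathcal K$ be a random nonempty subset of a finite set $\mathcal X$, with $|\mathcal K|\le H$. Suppose that $\mathbb P(T\subseteq\mathcal K)\le a^{|T|}$ for every $T\subseteq\mathcal X$. Select each element of $\mathcal X$ independently with probability $\min\{1,K_0a\ln(H+1)\}$. Then, with probability at least $1/2$, the selected set contains a possible value of $\mathcal K$.

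Fix a $(1/S)$-plan. Put $q_i=F_{r_i}(c_i)>0$, $t_i=r_1+\dots+r_i$ and $P=t_H$. The term $I=\{1\}$ in (3) shows that $P\ge S$. Also $P\le Z^2$.

*Step 1: a random perturbation of the plan.* Consider the dyadic intervals $E=[n2^j,(n+1)2^j)\subseteq[0,P]$, with $j\ge0$. They have $J=\lfloor\log_2P\rfloor+1$ different lengths. Give each an independent uniform variable $\omega_E\in[0,1]$, and set
$$f(t)=t-\frac\varepsilon J\sum_E\omega_E\,|E\cap[0,t]|,\qquad v_i=\lfloor f(t_i)\rfloor.$$
The slope of $f$ lies in $[1-\varepsilon,1]$. Hence $v_0=0$, $0\le v_i-v_{i-1}\le r_i$, and
$$v_H\ge P':=\lfloor(1-\varepsilon)P\rfloor\ge(1-2\varepsilon)P.$$

Suppose the values of $\lfloor f\rfloor$ are prescribed at several integers, including 0. An interval of length $d\ge1$ between consecutive prescribed points contains a dyadic interval of length at least $d/4$. Choose one in each, and condition on all the other $\omega_E$.

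The increments of $f$ are then independent. Each is uniform on an interval of length at least $\varepsilon d/(4J)$, and must fall in a given interval of length 2. So the prescription has probability at most $\prod A/(1+d)$, where $A=16J/\varepsilon$. For any index set $I$ and any links $(e_i)_{i\in I}$, it follows that
$$\mathbb P\big((v_{i-1},v_i)=e_i\text{ for all }i\in I\big)\le\prod_{i\in I}\frac{A^2}{r_i(1+g_i(I))}.\tag{6}$$

*Step 2: the spread condition.* Let $\pi=\min_iq_i$. Let $\mathcal X$ consist of the pairs (link inside $[0,P]$, ticket in $\{1,\dots,\lfloor1/\pi\rfloor\}$). For each $i$ with $v_i>v_{i-1}$, put the link $(v_{i-1},v_i)$ into $\mathcal K$, with an independent uniform ticket from $\{1,\dots,\lfloor q_i/\pi\rfloor\}$. Each ticket has probability at most $2\pi/q_i$.

If $T\subseteq\mathcal K$ and $|T|=j\ge1$, the elements of $T$, read from left to right, come from some set $I$ of $j$ hops. By (6) and (3),
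$$\mathbb P(T\subseteq\mathcal K)\le\sum_{|I|=j}\prod_{i\in I}\frac{2\pi A^2}{V_i(1+g_i(I))}\le\Big(\frac{2\pi A^2}S\Big)^j.$$
Apply the spread theorem, and take the union of $\lceil\log_2(M/\varepsilon)\rceil$ independent selections. The union selects each element with probability $O(\pi\varepsilon^{-2}(\ln Z)^4/S)$, which is at most $\pi$. So independent selection with probability $\pi$ contains a value of $\mathcal K$ with probability at least $1-\varepsilon/M$.

*Step 3: return to link costs.* Let $\tau_e$ be the least selected ticket of link $e$, or $\infty$ if there is none. The $\tau_e$ are independent, and $\mathbb P(\pi\tau_e\le t)\le t$. We can therefore couple them with the uniforms so that $U_e\le\pi\tau_e$.

If a selected value of $\mathcal K$ uses $e$ as hop $i$, then $U_e\le q_i\le F_{|e|}(c_i)$, so $C_e\le c_i$. The cheapest path from 0 to a site at or beyond $P'$ thus costs at most $\sum c_i$, with probability at least $1-\varepsilon/M$. It always costs at most $HM$. Its mean cost is therefore at most $(1+\varepsilon)\sum c_i$.

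This path depends only on links that start before $P'$, so the construction can be repeated independently from its endpoint. Hence
$$\lambda_{plan}\le\frac{(1+\varepsilon)\sum c_i}{(1-2\varepsilon)P}\le(1+4\varepsilon)\frac{\sum c_i}{\sum r_i}.\qquad∎$$

## Appendix C: Budgeted Deployment with Long-Range Radios

### C.1 Preliminaries

All statements below are for large $L$. Take $\varepsilon=\max\{1/\ell,\varphi(1/\ell)-1\}$. Then $\varepsilon\to0$ and $S\le\ell^{11}$.

For $y\ge0$, let $\varphi^*(y)=\sup_{x\ge0}(xy-\varphi(x))$. This function is finite, continuous, convex, nondecreasing and at least $-1$. By (4),
$$\varphi^*(\kappa(j,t))+\varphi^*(t\,\kappa(j,t))=j.\tag{7}$$
For fixed $j$, $\kappa(j,t)$ lies between positive constants. By the growth of $\varphi$, the minimizers $x_i$ in (4) and their costs $\varphi(x_i)$ are bounded uniformly in $t$.

Define
$$R(u)=\max\{y\ge0:\ y\,\mathbb P(LY\ge y)\ge e^{-u}\},$$
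with $R(u)=0$ if the set is empty. Both $R(u)/L$ and $\tilde R(u)/L$ depend only on $\ell+u$, and their ratio tends to 1 as $\ell+u\to\infty$. For Weibull-type tails, this follows by taking logarithms. For log-normal shadowing, write $R(u)=Le^{sz}$. The Gaussian tail gives $(z-s)^2=2(\ell+u)+O(\ln z)$, so $z=s+\sqrt{2(\ell+u)}+o(1)$.

Consequently, uniformly in $0\le D\le\ln B$ and $|u|\le D$,
$$R(u+O(\ln\ell))=\tilde R(u)+o(\tilde R(D)).\tag{8}$$
Indeed, for $\ell+u\ge\sqrt\ell$, the left side is $(1+o(1))\tilde R(u)$. For smaller $u$, both it and $\tilde R(u)$ are $o(\tilde R(0))$. The same asymptotics give, for each fixed $\delta>0$,
$$R(D+v)\le2e^{\delta v}\tilde R(D)\qquad(v\ge0).\tag{9}$$

*Building hops.* Let $x\ge1/\ell$ with $\varphi(x)=O(1)$, and let $1/B\le z\le m_0:=L/\ell^{14}$. Define the hop
$$\langle x,z\rangle=\big(\lfloor xR(-\ln z-13\ln\ell)\rfloor,\ \varphi(x)\big).$$
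Its length lies between $L/(2\ell)$ and $B$. By the definition of $R$, its supply satisfies
$$V\ge xz\ell^{13}/2\ge64Sz.\tag{10}$$
This hop can therefore multiply the width by $z$. The hop $\langle1/\ell,m_0\rangle$ costs at most $1+\varepsilon$, so Theorem 1(b) applies for $m\le m_0$. When we use minimizers from (4), we raise them to $1/\ell$ if necessary. This changes their costs by $o(1)$.

*Describing arbitrary hops.* For a hop $(r,c)$ with $c<M$ and $V>0$, let $x=\max\{x':\varphi(x')\le c\}$, which is positive, and let $y=r/x$. Then, for every $\lambda>0$,
$$V=x\,y\,\mathbb P(LY\ge y),\qquad\lambda r-c\le\lambda xy-\varphi(x)\le\varphi^*(\lambda y).\tag{11}$$
We call $\lambda r-c$ the *gain* of the hop.

### C.2 Upper and lower bounds

**Lemma 2.** We have $\lambda_{ayg}\le(1+o(1))\kappa_0/\tilde R(0)$. Also, $\lambda(m)\le(1+o(1))\lambda_2(\ln m)$ uniformly in $1\le m\le L$.

*Proof.* For the first claim, repeat $\langle x,1\rangle$ many times, with $x$ minimizing $\varphi(x)/x$. Then use (8) and Theorem 1(c).

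For the second, put $D=\ln m$ and $m'=\min\{m,m_0\}$, so that $\ln m'=D-O(\ln\ell)$. Let $x_1,x_2$ attain $\lambda_2(D)$, and alternate $\langle x_1,1/m'\rangle$ and $\langle x_2,m'\rangle$ many times. By (10), this is an $(m',1/S)$-schedule with widths $m',1,m',1,\dots$. By (8), each pair of hops has length
$$x_1\tilde R(D)+x_2\tilde R(-D)+o(\tilde R(D)).$$
The main term is of order $\tilde R(D)$. Apply Theorem 1(b) and $\lambda(m)\le\lambda(m')$. ∎

**Lemma 3.** Let $0\le D\le\ln B$, and let $\lambda>0$ satisfy $\lambda\tilde R(D)=O(1)$. Suppose that for some $\chi=\chi(L)\ge0$,
$$\varphi^*(\lambda\tilde R(u))\le\chi u+o(1)\quad\text{uniformly in }|u|\le D.\tag{12}$$
Then $\lambda(e^D)\ge(1-o(1))\lambda$.

*Proof.* Take a hop of an $(e^D,S)$-schedule, and let $u=\ln(n_{i-1}/n_i)\in[-D,D]$. We claim that its gain is at most $\chi u+o(1)$. Since $\varphi^*\ge-1$, this follows from (12) whenever the gain is at most $-1$.

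If $c=M$, the gain is at most $\lambda B-M\le-1$. Otherwise, (2) and (11) give $y\le R(u+\ln(Sx))$. For $x\le\ell$, the claim follows from (8), (11) and (12). For $x>\ell$, we have $Sx\le x^{12}$, so (9) bounds the gain by $O(x^{1+12\delta})-\varphi(x)$. This is at most $-1$ when $1+12\delta<p$.

The values $u$ sum to $\ln(n_0/n_H)\le D$. Taking $u=-D$ in (12) gives $\chi D\le1+o(1)$. Summing the gains,
$$\lambda\sum r_i\le\sum c_i+1+o(H)\le(1+o(1))\Big(1+\sum c_i\Big).$$
Now apply Theorem 1(a). ∎

Suppose that $\tilde R$ is uniformly within $o(\tilde R(D))$ of a nonnegative convex function on $[-D,D]$. Take $\lambda=\lambda_2(D)$. Then $\varphi^*(\lambda\tilde R(u))$ lies below its chord, up to $o(1)$. By (7), the chord passes through the origin, so (12) holds. The same conclusion holds if $\varphi^*(\lambda\tilde R(u))$ is itself convex. In either case,
$$\lambda(e^D)\ge(1-o(1))\lambda_2(D).\tag{13}$$

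### C.3 Proof of Theorem 3(a)–(c)

The log-normal $\tilde R$ is convex and increasing where $\ell+u\ge1/(2s^2)$, and is $O(L)$ elsewhere. So (13) applies. Together with Lemma 2 and $\lambda(1)\le\lambda_{ayg}$, it proves (a) and (b).

If $D=\ln m=o(\sqrt\ell)$, then $\tilde R(\pm D)\sim\tilde R(0)$, so $\lambda(m)\sim\lambda_{ayg}$. Otherwise, $D\ge t\sqrt\ell$ along a subsequence, for some fixed $t>0$. Use budget $e^{t\sqrt\ell}$, and let both $x_1$ and $x_2$ minimize $\varphi(x)/x$. Along that subsequence,
$$\lambda(m)\le(1+o(1))\frac{\lambda_{ayg}}{\cosh(st/\sqrt2)}.$$
This proves (c). ∎

### C.4 Proof of Theorem 4

Here $\varphi^*(y)=(y/\kappa_0)^{p'}-1$. With $\lambda_0=\kappa_0/\tilde R(0)$,
$$\varphi^*(\lambda\tilde R(u))=(\lambda/\lambda_0)^{p'}\big((1+u/\ell)^+\big)^\zeta-1.$$

If $\zeta\ge1$, this is convex in $u$, so (13) applies for all $D\le\ln B$. By (7),
$$\Big(\frac{\lambda_0}{\lambda_2(D)}\Big)^{p'}=\frac{(1+D/\ell)^\zeta+((1-D/\ell)^+)^\zeta}2.$$
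Since $\ln B\sim\ell$, we have $\lambda_2(\ln B)\sim\lambda_2(\ell)$. Lemma 2 supplies the matching upper bounds.

If $\zeta<1$, take $\lambda=\lambda_0$ and $D=\ln B$. Then (12) holds with $\chi=\zeta/\ell$. For $u\ge-\ell$ this follows from concavity, and for $-D\le u<-\ell$ the left side equals $-1\le\zeta u/\ell$. Hence $\lambda_{plan}\ge(1-o(1))\lambda_0$. Lemma 2 gives $\lambda_{ayg}\le(1+o(1))\lambda_0$, so all the costs are asymptotic to $\lambda_0$. ∎

## Appendix D: Planned Deployment under Log-Normal Shadowing

We prove Theorem 3(d). Put
$$h=2s\sqrt\ell,\qquad\hat R=Le^{h+2s^2},\qquad d_1=1,\qquad d_2=1-\tfrac1{\sqrt2},\qquad d_j=0\ \ (j\ge3).$$
Then $\kappa_*=\min_{j\in\{1,2\}}\kappa(2j,e^{-2d_js^2})$. We must show that $\lambda_{plan}\sim\kappa_*/\hat R$. Expanding the square root in $\tilde R$ gives, for fixed $b$,
$$R\big(\ell+(1-b)h+O(\ln\ell)\big)\sim\hat Re^{-s^2b}.\tag{14}$$

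### D.1 The upper bound

Let $\Delta_1=m_0$ and $\Delta_2=\tilde R(0)/\ell^2$. Then $\ln\Delta_j=\ell+(1-d_j)h+O(\ln\ell)$.

A *1-bridge* is the hop $\langle1/\ell,\Delta_1\rangle$, whose length is at least $\Delta_1$. A *2-bridge* is this hop followed by $\langle1/\ell,\Delta_2/\Delta_1\rangle$. The second hop has length $(1+o(1))e^{-s^2}\tilde R(0)/\ell\ge\Delta_2$.

Fix $j\in\{1,2\}$, and let $x_1,x_2$ attain $\kappa(2j,e^{-2d_js^2})$. Consider the sequence
$$j\text{-bridge},\quad\big\langle x_2,\hat R/(\ell^2\Delta_j^2)\big\rangle,\quad j\text{-bridge},\quad\big\langle x_1,\ell^2/\hat R\big\rangle.$$
By (14), the two hops outside the bridges have lengths $(1+o(1))x_2e^{-2d_js^2}\hat R$ and $(1+o(1))x_1\hat R$. The total cost is $2j+\varphi(x_1)+\varphi(x_2)+o(1)$.

Start from width $n_0=1$, and multiply by $z$ at each hop $\langle x,z\rangle$. The widths after the four parts are
$$\Delta_j,\qquad\hat R/(\ell^2\Delta_j),\qquad\hat R/\ell^2,\qquad1,$$
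and all widths lie in $[1,\hat R/\ell^2]$. Across any nonempty group of consecutive hops, the width grows by a factor no larger than the group's length. Inside a bridge, this follows from the bridge lengths above. Every other group contains a hop longer than $\hat R/\ell^2$.

Together with (10), this gives, for every nonempty $I$,
$$\prod_{i\in I}S^{-1}V_i(1+g_i(I))\ge64\,n_{\max I}\ge64.$$
There are at most 63 such sets, so the sequence is a $(1/S)$-plan. Theorem 2 gives $\lambda_{plan}\le(1+o(1))\kappa_*/\hat R$.

### D.2 The lower bound

Let $\lambda=\kappa_*/\hat R$, and fix an integer $k>\kappa_*$. Take any $S$-plan and repeat it $k$ times. This does not change its ratio of cost to length. Let the resulting sequence have $H$ hops and length $P$. Each term of (3) is at most 1, and repetition can only enlarge the gaps. So every nonempty $I$ satisfies
$$\prod_{i\in I}SV_i(1+g_i(I))\ge1.\tag{15}$$
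Define the *density* of $I$ to be this product with the factor $1+g_i(I)$ of its first member omitted.

**Lemma 4.** If $n$ sets, each lying entirely before the next, have density at most $\delta$, then $n\le\delta P$.

*Proof.* Apply (15) to their union. The $n$ omitted factors sum to at most $P$. By the arithmetic–geometric mean inequality, $1\le(\delta P/n)^n$. ∎

We bound the total gain in three steps. All estimates are uniform over plans, with $k$ fixed and $L\to\infty$.

*Step 1: classification of hops.* For a hop with $c<M$, take $x,y$ as in (11), and define $b$ by $y=\hat Re^{-s^2b}$. Markov's inequality for the moment of $Y$ of order $2\sqrt\ell/s$ gives $\mathbb P(LY\ge y)\le e^{4s^2+bh}/\hat R^2$. Hence
$$V\le e^{4s^2}x\,e^{b(h-s^2)}/\hat R.\tag{16}$$

Call a hop *rare* if $SV\max\{r,\hat R\}\le\ell^{-2}$. Group the rare hops into $O(\ell)$ dyadic classes of $\max\{r,\hat R\}$, and apply Lemma 4 to each class. This gives
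$$\sum_{\text{rare}}\max\{r,\hat R\}=O(P/\ell).$$
Thus the number of rare hops and their total positive gain are both $o(P/\hat R)$.

For a hop that is not rare and has $c<M$, (16) implies
$$b\ge-O\big(\ln(\ell\max\{x,1\})/h\big).$$
If $x>\ell$, its gain is therefore at most $\kappa_*x^{1+o(1)}-\varphi(x)\le-\ell$. Hops with $c=M$ also have gain at most $-\ell$. Call both kinds *wasteful*.

The remaining hops have $x\le\ell$ and $b\ge-o(1)$. They are of two kinds.

- A *minor* hop has $r\le\hat R/k$. Its gain is at most $\kappa_*/k-1$. By (11), $V\le\ell L\,\mathbb EY$. If $r>\ell R(0)$, then $y>R(0)$, and so $V\le\ell$.
- A *major* hop has $r>\hat R/k$. It has $b=O(\ln\ell)$ and $V=O(\ell e^{bh}/\hat R)$. Its gain is at most $G(b):=\varphi^*(\kappa_*e^{-s^2b})$.

The function $G$ is convex, nonincreasing, and Lipschitz on $[-1,\infty)$.

*Step 2: constraints on major hops.* Cut the sequence into $H/k$ blocks of $k$ hops. Consider a block that contains only minor and major hops. Number its major hops $1,\dots,n$. Let $j_t$ be the number of minor hops between major hops $t$ and $t+1$, and put $b'_t=b_t+1/k\ge0$. Call the block *regular* if every $j_t\ge1$ and
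$$\sum_{t=i}^{i'}b'_t\ge\sum_{t=i}^{i'-1}d_{j_t}\qquad(1\le i<i'\le n).\tag{17}$$
We claim that only $o(P/\hat R)$ of these blocks are not regular.

Two adjacent major hops form a set of density at most $e^{O(h\ln\ell)}/\hat R^2=o(1/\hat R)$. Suppose instead that all $j_t\ge1$ and that (17) fails. Form a set $I$ from the major hops $i,\dots,i'$, treating the minor hops between them as follows.

- If $j_t=1$, include the minor hop. It contributes a factor at most $\ell^{O(1)}L$ to the density.
- If $j_t=2$ and both minor hops have length at most $\ell R(0)$, omit both. Otherwise include both. The factor is at most $\ell^{O(1)}R(0)$ in either case.
- If $j_t\ge3$, omit them all. The factor is at most $1+\hat R$.

Now $L=O(\hat Re^{-d_1h})$ and $R(0)=O(\hat Re^{-d_2h})$. So each factor is at most $\ell^{O(1)}\hat Re^{-d_{j_t}h}$. The density of $I$ is therefore at most
$$\frac{\ell^{O(k)}}{\hat R}\exp\Big(h\Big(\sum_{t=i}^{i'}b_t-\sum_{t=i}^{i'-1}d_{j_t}\Big)\Big)\le\frac{\ell^{O(k)}e^{-h/k}}{\hat R}=o(1/\hat R).$$
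Lemma 4 proves the claim.

*Step 3: the gain of a regular block.* A block with no major hop has negative gain, so assume $n\ge1$. Write $D_t=d_{j_t}$ for $t<n$, and $D_n=0$. Define
$$a_0=a_n=0,\qquad a_t=\max\{0,\ a_{t-1}+D_t-b'_t\}\quad(1\le t<n).$$
Unrolling this recursion and using (17) gives $a_{t-1}\le b'_t$ for all $t\le n$. Hence
$$0\le a_t\le D_t,\qquad b'_t\ge a_{t-1}+(D_t-a_t).$$
Since $G$ is nonincreasing and convex,
$$\sum_{t=1}^nG(b'_t)\le\frac12\sum_{t=1}^n\big[G(2a_{t-1})+G(2D_t-2a_t)\big]\le G(0)+\frac12\sum_{t<n}\big[G(0)+G(2D_t)\big].$$
The last step uses $G(2a_t)+G(2D_t-2a_t)\le G(0)+G(2D_t)$.

By (7) and the definition of $\kappa_*$, we have $G(0)+G(2d_j)\le2j$ for $j=1,2$. Since $G\ge-1$, the case $j=1$ gives $G(0)\le3$. The same inequality therefore holds for $j\ge3$. Thus
$$\sum_tG(b'_t)\le3+\sum_{t<n}j_t.$$
Replacing each $b'_t$ by $b_t$ adds at most the Lipschitz constant of $G$. The minor hops contribute at most $\kappa_*-\sum_{t<n}j_t$. So a regular block has gain at most a constant $C$ that does not depend on $k$.

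*Completing the proof.* Set aside the gains of the rare hops, whose positive parts total $o(P/\hat R)$. A block containing a wasteful hop then has gain at most $-\ell+O(k)\le0$. Every other block that is not regular has gain at most $O(k)$, and there are $o(P/\hat R)$ of them. Therefore
$$\lambda P-\sum c_i\le CH/k+o(\lambda P).$$
Since $H\le\sum c_i$, this gives $\Lambda_{plan}(S)\ge(1-o(1))\lambda/(1+C/k)$. Apply Theorem 2, and let first $L$ and then $k$ tend to infinity. We obtain $\lambda_{plan}\ge(1-o(1))\kappa_*/\hat R$. ∎
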